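# Online Inverse Reinforcement Learning with Unused Options: A Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust IRL and its online version RIMEO learn a reward by imputing the trajectories behind noisy observations. We ask whether options that the expert almost never takes, and is plainly seen not to take, can change what these methods learn. They can, even with unlimited data and the exact observation model. At every positive noise level, such options can hold the learner of a near-optimal expert at any prescribed reward. We give a necessary and sufficient condition for a task to be immune, and show that it also yields global convergence at rate $O(\ln n/n)$. We then determine how accurate the sensor must be. Let $B$ be the range of the one-step reward and $Q$ the expected number of misread features per step. Every task is immune, whatever its size, horizon or mixing behavior, if $Q\le e^{-B}/6$ and $Q$ is below an inverse polylogarithm of the number of noisy features. Immunity can fail whenever $Q\ge e^{-B}$, and a polylogarithmic condition is also necessary.

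**Keywords:** Inverse reinforcement learning, Observation noise, Online EM

## 1 Introduction

Inverse reinforcement learning (IRL) infers a reward from an expert's behavior. Consider a robot that watches a worker sort onions and occasionally misreads a blemish. Suppose the workplace also permits a different routine, which the worker ignores and which the camera never confuses with sorting. One would expect its presence in the robot's model to be harmless. With perfect perception it is harmless, because maximum entropy IRL [1] is a convex problem.

Under noise, Robust IRL [2] matches the feature counts of trajectories imputed with the current reward. Arora, Doshi and Banerjee [3] make this incremental in RIMEO, whose observation model flips binary features independently. Their guarantee takes as a hypothesis that the imputed counts are close to the noise-free ones. But the imputation depends on the reward being learned, so a wrong reward may confirm itself.

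We determine when this can happen. The deciding quantity is the *margin*, the amount by which the imputed data favor the true reward over the reward used to impute them. If the margin is never negative, the sessions converge from every initialization, whatever options are added. If it is negative anywhere, unused options can trap the learner there (Theorem 1). For the observation model of [3], we then locate the noise level at which negative margins appear (Theorem 2). It is $e^{-B}$ up to a factor of six, once $e^B$ exceeds a polylogarithm of the number of noisy features. Since $e^{-B}$ is the smallest odds ratio that a one-step reward can produce, the sensor must, roughly, err less often than the expert.

## 2 Related Work

Robust IRL [2] and incremental IRL [4] build on latent maximum entropy [5], which is solved by expectation-maximization (EM) and is known to admit multiple feasible solutions. The session update of [3] is online EM with step size $1/n$. Cappé and Moulines [6] prove that online EM approaches the set of stationary points, and give asymptotic rates conditional on the limit. The local requirement that less than half of the information be missing, for a $\sqrt n$ rate at this step size, goes back to Titterington [7]. Our margin condition is a global counterpart of that requirement, and it also characterizes the absence of false solutions.

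Kunstner et al. [8] give non-asymptotic stationarity and local rates for EM. For hidden Markov models, Yang et al. [9] prove convergence within a basin around the truth under mixing assumptions. Theorem 2 needs neither a good initialization nor mixing. Bad local maxima of population likelihoods are known for Gaussian mixtures [10]. We know of no earlier characterization of the rewards at which IRL can be trapped. Moment methods [11, 12] avoid imputation, and our negative results do not apply to them.

We borrow two proof ideas. Lemma 1 adapts the duality analysis of follow-the-leader [13]. Theorem 2 exchanges two samples on a component of their disagreement, as in disagreement percolation [14].

## 3 Background

A *task* has a finite set $\Xi$ of length-$L$ sequences of state-action pairs, namely all paths through a layered graph of allowed transitions. Binary reward features $\phi$ give counts $f(\xi)=\sum_t\gamma^t\phi(\xi_t)\in\mathbb R^K$, with $0<\gamma\le1$. The maximum entropy distributions are
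$$P_\theta(\xi)=\exp\big(\theta\cdot f(\xi)-\Lambda(\theta)\big),\qquad\theta\in\Theta,$$
where $\Theta$ is compact and convex with nonempty interior. The expert draws independent trajectories from $P_E=P_{\theta_E}$, with $\theta_E\in\Theta$.

We assume that no feature is redundant, so that $\mathcal P=\operatorname{conv}f(\Xi)$ has nonempty interior. Let $D$ be its diameter, and let $\sigma>0$ be the least eigenvalue of $\nabla^2\Lambda$ on $\Theta$.

### 3.1 Robust IRL

Each pair $u$ has a vector $\psi(u)$ of binary observation features. As in Eq. 6 of [3], feature $j$ is misread with probability $q_j\in[0,1/2)$, independently across features and steps:
$$O(y\mid u)=\prod_{j:\,y_j=\psi_j(u)}(1-q_j)\prod_{j:\,y_j\ne\psi_j(u)}q_j .$$
Let $Q=\sum_jq_j$, and let $m\ge1$ count the features with $q_j>0$. Writing $Y$ for the observation of an expert trajectory, define
$$F(\theta)=\mathbb E_Y\,\mathbb E_\theta[f\mid Y],\qquad M(z)=\arg\max_{\theta\in\Theta}\{\theta\cdot z-\Lambda(\theta)\}.$$
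A *fixed point* satisfies $\theta=M(F(\theta))$, and $\theta_E$ is always one. Interior fixed points solve $\mathbb E_\theta f=F(\theta)$, which is the Robust IRL constraint with unlimited data. That program selects a solution of largest entropy. Its joint entropy of trajectory and observation differs from $H(P_\theta)$ by a constant.

### 3.2 Incremental Sessions

Starting from $\theta^0\in\Theta$, session $n$ receives one observed trajectory $Y_n$ and computes (Eqs. 9 and 10 of [3])
$$\hat\phi^n=\mathbb E_{\theta^{n-1}}[f\mid Y_n],\qquad\hat\phi^{1:n}=\frac1n\sum_{i\le n}\hat\phi^i,\qquad\theta^n=M(\hat\phi^{1:n}).\tag{1}$$
The learner has the exact observation model unless we say otherwise.

## 4 Margins and Unused Options

DEFN 4.1 (MARGIN). *The expected log-likelihood ratio of $\theta_E$ to $\bar\theta$, on trajectories imputed with $\theta$, is*
$$G(\bar\theta;\theta)=(\theta_E-\bar\theta)\cdot F(\theta)-\Lambda(\theta_E)+\Lambda(\bar\theta).$$
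*The margin is $G(\theta)=G(\theta;\theta)$. A task, with its expert and sensor, is **safe** if $G\ge0$ on $\Theta$.*

Without noise, $G(\theta)=\mathrm{KL}(P_E\|P_\theta)$ and every task is safe.

DEFN 4.2 (ENLARGEMENT). *Let $\gamma=1$. An enlargement of a task begins with a step that selects a branch and has the same reward features for all branches. The main branch performs the task $R\ge1$ times in a row. Each other branch, called an **option**, is a set of paths of the same length through new pairs, all with the same feature count. New pairs reuse reward feature vectors of the task. Added noise-free observation features identify each new pair and are constant on the old pairs. The weights $\theta_E$ and the set $\Theta$ are unchanged.*

The learner therefore always sees which branch was taken. We mark quantities of an enlargement with a tilde and omit the constant first step from its counts. Let $w_\theta$ be the distribution of the branch, with $0$ denoting the main branch. Trajectories within an option are equally likely under all weights, and the posterior on the main branch factorizes. Hence
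$$\tilde G(\theta)=\mathrm{KL}(w_E\|w_\theta)+w_E(0)\,R\,G(\theta).\tag{2}$$

## 5 Convergence Properties

All proofs are in the Appendix.

### 5.1 Convergence or Entrapment

Our first result allows a learned observation model and sampled imputations. Let $\hat\phi^i\in\mathcal P$ be arbitrary estimates, and let $\epsilon_i^2$ be the mean squared norm of the bias $\mathbb E[\hat\phi^i\mid\text{past}]-F(\theta^{i-1})$.

LEMMA 1 (RATE). *In a safe task, $\theta_E$ is the only fixed point, and from every $\theta^0$,*
$$\mathbb E\,\mathrm{KL}(P_{\theta^n}\|P_E)\le\frac1{2\sigma n}\Big(D\sqrt{1+\ln n}+\sum_{i=2}^n\frac{\epsilon_i}{\sqrt{i-1}}\Big)^2 .$$

For update (1), $\epsilon_i=0$. If learning the observation model leaves $\epsilon_i=O(i^{-1/2})$, the bound is $O(\ln^2n/n)$.

LEMMA 2 (TRAP). *Let $\gamma=1$, let $\bar\theta$ be interior to $\Theta$, and suppose that $\eta=-\max\{G(\bar\theta),G(\bar\theta;\theta^0)\}>0$. For every $\varepsilon>0$ there are an enlargement and a closed ball $U$ about $\bar\theta$, of radius at most $\varepsilon$, such that:*

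*(a) the expert takes an option with probability at most $\varepsilon$, while every $\theta\in U$ does so with probability at least $1-\varepsilon$;*

*(b) with probability at least $1-\varepsilon$, update (1) has $\theta^n\in U$ for all $n\ge1$;*

*(c) $U$ contains an interior fixed point, whose entropy exceeds the expert's if $\eta>H(P_E)$.*

Together the two lemmas give an exact characterization.

THEOREM 1 (DICHOTOMY). *For $\gamma=1$, the following are equivalent.*

1. *The task is safe.*
2. *In every enlargement, $\theta_E$ is the only fixed point.*
3. *In every enlargement and from every $\theta^0$, update (1) converges to $\theta_E$ in probability.*
4. *In every enlargement and from every $\theta^0$, update (1) has $\mathbb E\,\mathrm{KL}(\tilde P_{\theta^n}\|\tilde P_E)=O(\ln n/n)$.*

So if the sessions converge more slowly than this on a task, they can fail altogether on an enlargement of it.

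Let $J=\mathrm{Cov}_E(f)$ and $J_{\rm mis}=\mathbb E\,\mathrm{Cov}_E(f\mid Y)$. The fraction of missing information $\kappa$ is the largest eigenvalue of $J^{-1}J_{\rm mis}$.

COROLLARY 1 (HALF THE INFORMATION). *Let $\theta_E$ be interior to $\Theta$. If $\kappa<1/2$, then $G\ge0$ near $\theta_E$. If $\kappa>1/2$, then $G$ takes negative values arbitrarily near $\theta_E$.*

COROLLARY 2 (ANY REWARD). *Take any task with $\gamma=1$ and all $q_j>0$, and any vectors $\bar\theta$, $\theta^0$ and $\vartheta\ne0$. For all large $s$, the expert $\theta_E=s\vartheta$ satisfies the hypothesis of Lemma 2 with $\eta>H(P_E)$, for any $\Theta$ whose interior contains $\bar\theta,\theta^0,\theta_E$.*

For example, take $\theta^0=0$ and $\bar\theta=-\vartheta$. With high probability, the learner adopts the reverse of the expert's preferences in its first session and keeps them forever. The batch program also rejects $\theta_E$, because a false solution has larger entropy. Noise makes the imputed expert look slightly worse than it is, and an option with many variants and slightly worse counts fits this picture. The learner sees that the option is unused, but feature counts do not record that fact.

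### 5.2 The Noise Threshold

A task has *range* $B>0$ if $\psi$ distinguishes its pairs and $|\theta\cdot(\phi(u)-\phi(w))|\le B$ for all pairs $u,w$ and all $\theta\in\Theta$. The noise is then invertible, so the law of the observations determines $\theta_E$. Enlargement preserves $B$, $Q$ and $m$.

THEOREM 2 (THRESHOLD).

*(a) Every task of range $B$ is safe, for every expert, horizon and discount, if*
$$Q\le\min\{e^{-B}/6,\ (100+10\ln m)^{-5}\}.$$

*(b) For all rates with $Q\ge e^{-B}$, some task of range $B$ is unsafe.*

*(c) If $q_j=Q/m$ with $Q\le1$ and $m\ge8Q^{-1/Q}$, then for every $B>0$ some task of range $B$ is unsafe. This includes $Q=\ln\ln m/\ln m$ for large $m$.*

Under (a), Lemma 1 gives global convergence. The tasks in (b) and (c) have $\gamma=1$, so Theorem 1 turns them into traps.

## 6 Worked Domains

Two domains, both solved analytically, supply parts (b) and (c). Both have $\gamma=1$ and $\Theta=[-B,B]$.

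**Sorting Domain:** There is one step, with actions $u\in\{0,1\}^m$ and $\psi(u)=u$. The reward feature is the parity of $u$. For $m=1$ this is a single keep-or-discard decision. The parity is misread with probability $\bar q$, where $1-2\bar q=\prod_j(1-2q_j)$.

PROPOSITION 1 (EXACT BOUNDARY). *The sorting task is safe for every expert if and only if*
$$\bar q(1-\bar q)\le\frac1{6+2\cosh B}.$$

Even as $B\to0$, this requires $\bar q\le(2-\sqrt2)/4\approx0.146$. For comparison, the simulations in [3], on different tasks, use flip rates of $0.3$.

**Patrol Domain:** The agent either stands still throughout, repeating a pair $u_0$, or moves throughout, choosing freely among $u_1,\dots,u_m$ at each step. Here $\psi(u_0)=0$ and $\psi(u_j)$ is the $j$th unit vector. The reward feature indicates $u_0$, and we take $\theta_E=0$ and $L=\lceil1/Q\rceil$. When $m$ is large, one misread feature makes an entire motionless trajectory look like a moving one.

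## 7 Conclusion

The sign of the margin decides whether noisy maximum entropy IRL is unaffected by unused options. When it is unaffected, the incremental sessions converge globally at a near-parametric rate. For independent feature noise and large reward range $B$, the critical noise level is of order $e^{-B}$, regardless of the size and horizon of the task.

**Limitations:** The constant in the polylogarithmic condition is very conservative, and the correct power of $\ln m$, between 1 and 5, remains open. The threshold is horizon-free, but $D$ and $\sigma$ in the rate depend on the task. The traps are constructed, and we do not show that they occur in the experiments of [3]. We do not analyze that paper's estimator of the flip rates. The expert follows the maximum entropy trajectory distribution, which a policy can realize under deterministic dynamics. Appendix C ends with an extension to transition-weighted distributions.

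## Appendix A: Proofs for Section 5.1

**Proof of Lemma 1.** Define
$$\Phi(z)=\max_{\theta\in\Theta}\{(\theta-\theta_E)\cdot z-\Lambda(\theta)+\Lambda(\theta_E)\}.$$
Since $\Lambda$ is $\sigma$-strongly convex on $\Theta$, the gradient $\nabla\Phi(z)=M(z)-\theta_E$ is $1/\sigma$-Lipschitz. Both $\Phi$ and $\nabla\Phi$ vanish at $\mathbb E_Ef$, so $\Phi\le D^2/(2\sigma)$ on $\mathcal P$. For $\theta=M(z)$, optimality gives $(\theta-\theta_E)\cdot(z-\nabla\Lambda(\theta))\ge0$. Therefore
$$\Phi(z)\ge\mathrm{KL}(P_\theta\|P_E)\ge\tfrac\sigma2\|\theta-\theta_E\|^2.\tag{3}$$
At a fixed point, $\Phi(F(\theta))=-G(\theta)\le0$, so $\theta=\theta_E$.

For $n\ge2$, apply smoothness to the increment $(\hat\phi^n-\hat\phi^{1:n-1})/n$, and use that $\theta^{n-1}$ attains $\Phi(\hat\phi^{1:n-1})$:
$$n\Phi(\hat\phi^{1:n})\le(n-1)\Phi(\hat\phi^{1:n-1})+\big[(\theta^{n-1}-\theta_E)\cdot\hat\phi^n-\Lambda(\theta^{n-1})+\Lambda(\theta_E)\big]+\frac{D^2}{2\sigma n}.$$
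The conditional mean of the bracket is $-G(\theta^{n-1})\le0$ plus the inner product of $\theta^{n-1}-\theta_E$ with the bias. Put $x_n=2\sigma n\,\mathbb E\Phi(\hat\phi^{1:n})$. Cauchy–Schwarz and (3) give
$$x_n\le x_{n-1}+2\epsilon_n\sqrt{\frac{x_{n-1}}{n-1}}+\frac{D^2}n\le\Big(\sqrt{x_{n-1}}+\frac{\epsilon_n}{\sqrt{n-1}}\Big)^2+\frac{D^2}n .$$
As $x_1\le D^2$, induction yields $\sqrt{x_n}\le D(\sum_{i\le n}1/i)^{1/2}+\sum_{i=2}^n\epsilon_i/\sqrt{i-1}$. Now apply (3). ∎

**Proof of Lemma 2.** *Construction.* Choose $c$ with $0<c-\Lambda(\bar\theta)<\eta$. If $\eta>H(P_E)$, also require $c-\Lambda(\bar\theta)>H(P_E)$.

Each $F(\theta)$ is the mean of $f$ under a distribution of full support, so it is interior to $\mathcal P$. The segment $S$ from $F(\theta^0)$ to $F(\bar\theta)$ thus lies in the open convex set
$$V=\{z\in\operatorname{int}\mathcal P:\ c+(\theta_E-\bar\theta)\cdot z<\Lambda(\theta_E)\}.$$
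Choose $r>0$ and finitely many $z_j\in V$ whose convex hull contains every point within $2r$ of $S$. Let $h_j=c-\bar\theta\cdot z_j$. This is positive because $\Lambda(\bar\theta)\ge\max_\xi\bar\theta\cdot f(\xi)$.

Option $j$ replays the reward features of a fixed list of $R$ task trajectories with total count $Rz_j+O(1)$. It has $n_j=\lceil e^{Rh_j}\rceil$ paths. To realize this number, let the agent choose one digit per round, in a fixed base exceeding $e^{h_j}$, and require the resulting number to be less than $n_j$. One bit of state enforces the requirement.

For a constant $C$ independent of $R$, we have $|\tilde\Lambda/R-\bar\Lambda|\le C/R$ on $\Theta$, where
$$\bar\Lambda(\theta)=\max\big\{\Lambda(\theta),\ c+\max_jz_j\cdot(\theta-\bar\theta)\big\}.$$
If $z$ is within $r$ of $S$, the hull of the $z_j$ contains the ball of radius $r$ about $z$. Since $\bar\Lambda(\bar\theta)=c$,
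$$\bar\Lambda(\theta)-\theta\cdot z\ge\bar\Lambda(\bar\theta)-\bar\theta\cdot z+r\|\theta-\bar\theta\|.$$
Let $U$ have radius $2C/(rR)$. It lies in the interior of $\Theta$ for large $R$, and
$$\operatorname{dist}(z,S)\le r\ \Longrightarrow\ \tilde M(Rz)\in U.\tag{4}$$

*(a)* Because $z_j\in V$, the expert takes an option with probability $\beta\le e^{-\Omega(R)}$. On $U$, the main branch has probability at most $e^{-R(c-\Lambda(\bar\theta))+O(1)}$.

*(b)* Condition on the past. On the main branch, $\hat\phi^i/R$ averages $R$ independent vectors of mean $F(\theta^{i-1})$. On an option it is some point of $\mathcal P$. So its mean $\tilde F(\theta^{i-1})/R$ is within $\beta D$ of $F(\theta^{i-1})$, and its deviation $\Delta_i$ from that mean satisfies $\mathbb E\|\Delta_i\|^2\le D^2(1/R+\beta)$. By continuity of $F$, for large $R$,
$$\operatorname{dist}(\tilde F(\theta)/R,\,S)\le r/2\qquad\text{for all }\theta\in U\cup\{\theta^0\}.\tag{5}$$

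Doob's inequality for the martingale $N_n=\sum_{i\le n}\Delta_i/i$ gives
$$\Pr\big(\sup_n\|N_n\|>r/4\big)\le32D^2(1/R+\beta)/r^2,$$
which tends to $0$ as $R\to\infty$. Outside this event, $\frac1n\sum_{i\le n}\Delta_i=N_n-\frac1n\sum_{i<n}N_i$ has norm at most $r/2$ for all $n$. Induction with (4), (5) and the convexity of $S$ then gives $\theta^n\in U$ for all $n\ge1$.

*(c)* By (4) and (5), the continuous map $\tilde M\circ\tilde F$ sends $U$ into itself. Brouwer's theorem gives a fixed point $\theta$. Its entropy is
$$\tilde\Lambda(\theta)-\theta\cdot\tilde F(\theta)=R\big(c-\bar\theta\cdot F(\bar\theta)\big)+o(R)\ge R\big(c-\Lambda(\bar\theta)\big)+o(R).$$
The expert's entropy is $RH(P_E)+o(R)$, and the choice of $c$ completes the proof. ∎

**Proof of Theorem 1.** By (2), enlargements of safe tasks are safe. Lemma 1 and (3) then give statements 2–4.

If the task is unsafe, continuity gives an interior $\bar\theta$ with $G(\bar\theta)<0$. As $G(\theta_E)=0$, we have $\bar\theta\ne\theta_E$. Lemma 2 with $\theta^0=\bar\theta$ and small $\varepsilon$ contradicts each of statements 2–4. ∎

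**Proof of Corollary 1.** We have $F(\theta_E)=\nabla\Lambda(\theta_E)$ and $\nabla F(\theta_E)=J_{\rm mis}$. Taylor expansion gives $G(\theta_E+h)=\frac12h^\top(J-2J_{\rm mis})h+O(\|h\|^3)$. ∎

**Proof of Corollary 2.** Every posterior has full support, and $\vartheta\cdot f$ is not constant. So there is $\delta>0$, independent of $s$, such that $\vartheta\cdot\mathbb E_\theta[f\mid y]\le\max\vartheta\cdot f-\delta$ for all $y$ and both $\theta\in\{\bar\theta,\theta^0\}$. Since $\Lambda(s\vartheta)\ge s\max\vartheta\cdot f$, we get $\eta\ge s\delta-O(1)$. On the other hand, $H(P_E)\le\ln|\Xi|$. ∎

## Appendix B: The Worked Domains

Write $v(p)=p(1-p)$, and let $\mathrm{kl}$ be the binary relative entropy. If $p$ has log-odds $x$, then $1/v(p)=2+2\cosh x$.

LEMMA 3 (TWO POINTS). *For $a,p\in(0,1)$,*
$$\frac{\mathrm{kl}(p\|a)}{v(p)}\le\frac{\mathrm{kl}(a\|p)}{\min\{v(a),v(p)\}}.$$

**Proof.** Let $d=p-a$ and $v_t=v(a+td)=(1-t)v(a)+tv(p)+t(1-t)d^2$. Taylor's formula gives
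$$\mathrm{kl}(p\|a)=d^2\int_0^1\frac{1-t}{v_t}\,dt,\qquad\mathrm{kl}(a\|p)=d^2\int_0^1\frac{1-t}{v_{1-t}}\,dt.$$
If $v(p)\ge v(a)$, termwise comparison gives $v_{1-t}\le v_t\,v(p)/v(a)$, which proves the claim. Otherwise $v_t\ge v_{1-t}$ for $t\le1/2$, so
$$\mathrm{kl}(a\|p)-\mathrm{kl}(p\|a)=d^2\int_0^{1/2}(1-2t)\Big(\frac1{v_{1-t}}-\frac1{v_t}\Big)dt\ge0.\qquad∎$$

**Proof of Proposition 1.** Let $a=\mathbb E_E\phi$, $p=\mathbb E_\theta\phi$ and $\rho=1-2\bar q$. The posterior of $\phi$ depends only on the observed parity. Under $\theta$, that bit has variance $\rho^2v(p)+v(\bar q)$ and covariance $\rho v(p)$ with $\phi$. Regression on a bit is linear, so
$$F(\theta)=p+\zeta(a-p),\qquad\zeta=\frac{\rho^2v(p)}{\rho^2v(p)+v(\bar q)}.$$
Thus $G(\theta)=\zeta\,\mathrm{kl}(a\|p)-(1-\zeta)\,\mathrm{kl}(p\|a)$. For $a\ne p$, this is nonnegative exactly when
$$\frac1{v(\bar q)}-4=\frac{\rho^2}{v(\bar q)}\ge\frac{\mathrm{kl}(p\|a)}{v(p)\,\mathrm{kl}(a\|p)}.$$
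By Lemma 3 the right side is at most $2+2\cosh B$. It tends to this value as $\theta,\theta_E\to B$. ∎

**Proof of Theorem 2(b).** We have $v(\bar q)=(1-\rho^2)/4\ge(1-e^{-4Q})/4\ge Q/(1+4Q)$. If $Q\ge e^{-B}$, then $1/v(\bar q)\le4+e^B<6+2\cosh B$. Apply Proposition 1. ∎

**Proof of Theorem 2(c).** In the patrol domain, let $\xi^0$ be the motionless trajectory, with prior probability $p$ and posterior probability $\pi(Y)$. Then
$$\kappa=\frac{\mathbb E[\pi(1-\pi)]}{p(1-p)}\ge\mathbb E[1-\pi(Y)\mid\xi^0].$$
The posterior odds against $\xi^0$ are $\prod_t\sum_{j\ge1}O(Y_t\mid u_j)/O(Y_t\mid u_0)$. Every factor is at least $Q$, and a factor with $Y_t\ne0$ is at least $m/2$.

Given $\xi^0$, some feature is misread with probability at least $1-e^{-QL}\ge1-1/e$. The odds are then at least $Q^{1/Q}m/2\ge4$. Hence $\kappa\ge\frac45(1-1/e)>1/2$, and Corollary 1 applies. ∎

## Appendix C: Proof of Theorem 2(a)

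Fix $\theta$, and write $P=P_\theta$, $g=\ln(P_E/P)$ and $\mathcal K=\mathrm{KL}(P_E\|P)$. Draw $X\sim P_E$, its observation $Y$, and then $X'\sim P(\cdot\mid Y)$. We have
$$\mathcal K-G(\theta)=\mathbb E[g(X)-g(X')],$$
and must show that this is at most $\mathcal K$.

**Step 1: Windows.** A *window* is a time interval $I$, of length $\ell$, together with feasible values $b$ at the (at most two) times adjacent to $I$. Given $b$, the filling of $I$ is independent of the rest of the trajectory, under both $P_E$ and $P$. Let $a_u$ and $p_u$ be the respective conditional probabilities of a filling $u$, and let $r_u=a_u/p_u$. The range assumption gives
$$|\ln(a_u/a_w)|\le B\ell,\qquad|\ln(p_u/p_w)|\le B\ell.\tag{6}$$
Put $\delta_u=a_u\ln r_u-a_u+p_u$. The inequality $\ln x\ge1-1/x$ at $x=\sqrt{r_u}$ gives $\delta_u\ge p_u(\sqrt{r_u}-1)^2$.

The conditional relative entropy of the filling is $k_I=\sum_bP_E(b)\sum_u\delta_u$. Group the intervals of length $\ell$ by their starting time modulo $\ell+1$. Intervals in one group are disjoint and nonadjacent, so their fillings are conditionally independent given all other times. By the chain rule, their $k_I$ sum to at most $\mathcal K$. Thus
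$$\sum_{|I|=\ell}k_I\le(\ell+1)\mathcal K.\tag{7}$$

**Step 2: Exchange.** Write $u\perp w$ if two fillings differ at every time of $I$. For $u\perp w$, let $\mathcal E_{uw}$ be the event that $X$ and $X'$ both have boundary $b$, with $X_I=u$ and $X'_I=w$. On this event, $I$ is a maximal interval of disagreement. Since $g$ is additive over time,
$$g(X)-g(X')=\sum_{(I,b)}\sum_{u\perp w}\mathbb 1_{\mathcal E_{uw}}\ln(r_u/r_w).$$
Split $\Pr(\mathcal E_{uw})=P_E(b)(\pi^0_{uw}+\pi^1_{uw})$, where $\pi^0$ accounts for the event $Y_I\in\{\psi(u),\psi(w)\}$ and $\pi^1$ for its complement.

The joint mass of $(x,y,x')$ is $P_E(x)P(x')O(y\mid x)O(y\mid x')/P(y)$. Exchanging the two fillings multiplies it by $r_w/r_u$ and respects the split. So $\omega^s_{uw}=\pi^s_{uw}/r_u$ is symmetric in $u,w$ for $s=0,1$. Summing over unordered pairs,
$$\mathcal K-G(\theta)=\sum_{(I,b)}P_E(b)(T^0+T^1),\qquad T^s=\sum_{\{u,w\}:\,u\perp w}\omega^s_{uw}(r_u-r_w)\ln\frac{r_u}{r_w}.\tag{8}$$
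Suppose $X$ has boundary $b$ and filling $u$, and $Y=y$. The probability that $X'$ has boundary $b$ and filling $w$ is then at most the posterior ratio
$$\frac{p_wO(y_I\mid w)}{p_uO(y_I\mid u)}.\tag{9}$$

**Step 3: Bounding $T^0$.** Let $o_{uw}=O(\psi(w)\mid u)=O(\psi(u)\mid w)$. Use (9) when $y_I=\psi(u)$, and the bound $1$ when $y_I=\psi(w)$. This gives $\pi^0_{uw}\le a_uo_{uw}(p_w/p_u+1)$, that is, $\omega^0_{uw}\le o_{uw}(p_u+p_w)$.

Set $a=a_u/(a_u+a_w)$ and $p=p_u/(p_u+p_w)$. Direct substitution shows that
$$(p_u+p_w)(r_u-r_w)\ln\frac{r_u}{r_w}=(a_u+a_w)\frac{\mathrm{kl}(a\|p)+\mathrm{kl}(p\|a)}{v(p)}.$$
By Lemma 3 and (6), this is at most $2(e^{B\ell}+3)(a_u+a_w)\,\mathrm{kl}(a\|p)$. Also $(a_u+a_w)\,\mathrm{kl}(a\|p)\le\delta_u+\delta_w$, by the inequality $x\ln(x/y)\ge x-y$ at $x=a_u+a_w$ and $y=p_u+p_w$.

Since $\psi$ is injective, $\sum_{w\perp u}o_{uw}$ is at most the probability that all $\ell$ steps are misread, which is at most $Q^\ell$. Hence
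$$T^0\le2(e^{B\ell}+3)\,Q^\ell\sum_u\delta_u.\tag{10}$$

**Step 4: Bounding $T^1$.** Injectivity of $\psi$ and symmetry of the noise give $\sum_{w\perp u}O(y_I\mid w)\le\prod_{t\in I}(1-O(y_t\mid u_t))$. By (6) and (9),
$$\sum_{w\perp u}\pi^1_{uw}\le a_u\,\mathbb E\Big[\mathbb 1_{Y_I\ne\psi(u)}\min\Big\{1,\prod_{t\in I}Z_t\Big\}\Big],\qquad Z_t=e^B\,\frac{1-O(Y_t\mid u_t)}{O(Y_t\mid u_t)},$$
where the $Y_t\sim O(\cdot\mid u_t)$ are independent. For $0<\alpha<1$,
$$\mathbb E[Z_t^\alpha;\,Y_t=\psi(u_t)]\le\mu_0:=(e^BQ)^\alpha,$$
$$\mathbb E[Z_t^\alpha;\,Y_t\ne\psi(u_t)]\le\mu_1:=e^{B\alpha}\Big(\prod_j(1+q_j^{1-\alpha})-1\Big).$$
Put $\mu=\mu_0+\mu_1$. Using $\min\{1,x\}\le x^\alpha$ and a union bound over the misread step, we obtain $\sum_{w\perp u}\omega^1_{uw}\le p_u\,\ell\mu_1\mu^{\ell-1}$.

Let $d=|\ln(r_u/r_w)|\le2B\ell$. Since $x\coth x\le1+x$,
$$(r_u-r_w)\ln\frac{r_u}{r_w}=d\coth(d/4)\,(\sqrt{r_u}-\sqrt{r_w})^2\le(8+4B\ell)\big[(\sqrt{r_u}-1)^2+(\sqrt{r_w}-1)^2\big].$$
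By the symmetry of $\omega^1$ and the lower bound on $\delta_u$,
$$T^1\le(8+4B\ell)\,\ell\mu_1\mu^{\ell-1}\sum_u\delta_u.\tag{11}$$

**Step 5: Summation.** Combine (7), (8), (10) and (11), using $8+4B\ell\le4(1+B)(\ell+2)$. Whenever $\mu<1$,
$$\mathcal K-G(\theta)\le\mathcal K\Big[2\sum_{\ell\ge1}(\ell+1)\big((e^BQ)^\ell+3Q^\ell\big)+\frac{24(1+B)\mu_1}{(1-\mu)^4}\Big].\tag{12}$$
Take $\lambda=10+\ln m$ and $\alpha=1/\lambda$. The hypotheses are $e^BQ\le1/6$ and $Q\le(10\lambda)^{-5}\le10^{-10}$. So the first term in the bracket is at most $0.88+13Q$.

For the second term, $(10\lambda)^{15/\lambda}\le10^3$ gives $Q^{1-3\alpha}\le\lambda^{-5}/100$. Hölder's inequality gives
$$\sum_jq_j^{1-\alpha}\le m^\alpha Q^{1-\alpha}\le eQ^{1-\alpha}\le1.$$
With $e^x-1\le2x$ on $[0,1]$ and $e^B\le1/Q$, it follows that $\mu_1\le6Q^{1-2\alpha}\le0.1/\lambda$. Also $\mu_0\le6^{-1/\lambda}\le1-1.6/\lambda$, so $1-\mu\ge1.5/\lambda$. Finally, $1+B\le\ln(1/Q)\le\lambda Q^{-\alpha}/e$. The second term is therefore at most
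$$\frac{144}{1.5^4\,e}\,\lambda^5Q^{1-3\alpha}<0.11.$$
The bracket in (12) is below $1$, so $G(\theta)\ge0$. ∎

The proof uses only the Markov property, the additivity of $g$, and (6). It therefore also covers distributions weighted by known initial and transition probabilities, as in [1]. If all positive such probabilities are at least $\tau$, replace $B$ by $B+2\ln(1/\tau)$.
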